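# A Short Proof for a Maximum Weight Matroid Intersection Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $I$ be a heaviest common independent set of size $k$ in two matroids on a finite set with real weights. S. Krogdahl showed that augmenting $I$ along a heaviest augmenting path, all of whose shortcuts are lighter, gives a heaviest common independent set of size $k+1$. We give a short, self-contained proof. The hard step, that the augmented set is independent, is done by choosing one element of a circuit according to the partial sums of the weights along the path. The proof uses no unique-matching lemma, weight splitting or auxiliary matroid. Krogdahl's concavity theorem and his optimality criteria follow in a few lines.

Keywords: matroid intersection, augmenting paths, weighted matroids.

## 1. Introduction

Krogdahl [6] gave a proof without linear programming for Lawler's maximum weight intersection algorithm (see [7]). His main result is the augmentation theorem announced in Section 8 of [6], which is contained in Theorem 5 below. The difficulty is to show that the exchanges along the chosen path can all be made at once.

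The existing proofs known to us first establish a lemma on simultaneous exchanges in one matroid, usually stated in terms of a unique perfect matching. They then need a second construction to verify its hypothesis. Krogdahl analyses nested "main cycles". The usual reference today (see, e.g., [1]) is Schrijver [8, Section 41.3]. There a second perfect matching is used to build an Eulerian digraph, which is decomposed into cycles whose weights are compared. Paths are then reduced to cycles by enlarging both matroids. Fujishige [5] and Brezovec, Cornuéjols and Glover [2] also work from an optimality criterion in terms of cycles. Frank [4] instead maintains and updates a splitting of the weights between the two matroids, and combines the exchange lemma with the optimality criterion for a single matroid.

Here both stages are replaced by the proof of Theorem 2, which passes directly from a circuit to a single chord of the path. It treats paths and cycles alike, and the only numbers it uses are partial sums of the given weights.

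Several ingredients are borrowed. The two kinds of chord in that proof are Krogdahl's shortcut and crossover arcs. Picking an extreme element of a circuit is the usual way to prove the exchange lemma. Ordering by a numerical value, with ties broken by position on the path, occurs in Frank's proof, where the values are split weights. Our contribution is the observation that partial sums suffice, so that nothing has to be constructed beforehand. Theorem 1 is a form of Brualdi's exchange theorem [3], and Theorem 4 is the decomposition used in [6]. We prove both.

## 2. Two Properties of Matroids

All matroids are on a finite set $E$. We write $A+e$ and $A-e$ for adding and removing an element, $\triangle$ for symmetric difference, and $sp(A)$ for the span of $A$. For $I$ independent and $x\in sp(I)-I$, the unique circuit in $I+x$ is $C(x,I)$.

Each element of a circuit is spanned by the others. This gives the first property:

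$(*)$ *A circuit cannot have exactly one element outside a span $sp(A)$.*

The second property is a consequence of the first.

**Theorem 1.** *If $I$ and $J$ are independent, there is a one-to-one map $d$ from $(J-I)\cap sp(I)$ into $I-J$ such that $d(x)\in C(x,I)$ for each $x$.*

**Proof.** We use induction on the size of the domain, the empty case being trivial. Take $x$ in the domain. Since $x\notin sp(J-x)$, by $(*)$ the circuit $C(x,I)$ has another element $y$ outside $sp(J-x)$. Then $y\in I-J$, and $J-x+y$ is independent. By induction, applied to $I$ and $J-x+y$, the rest of the domain can be mapped as required into $(I-J)-y$. Put $d(x)=y$. ∎

## 3. The Bordergraph, Alternating Paths and Shortcuts

Let a red matroid $M_R$, a blue matroid $M_B$ and weights $w:E\to\mathbb R$ be given, and put $w(A)=\sum_{e\in A}w(e)$. An *intersection* is a set independent in both matroids. It is *$k$-maximal* if it has $k$ elements and no intersection with $k$ elements is heavier. As in [6], we delete the loops of either matroid, since they lie in no intersection.

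Fix an intersection $I$. An element outside $sp_R(I)$ is a *source*, and an element outside $sp_B(I)$ is a *sink*. The *bordergraph* (BG) of $I$ has node set $E$. For $y\in I$ and $x\notin I$, it has

- a red arc $y\to x$ if $x$ is not a source and $y\in C_R(x,I)$;
- a blue arc $x\to y$ if $x$ is not a sink and $y\in C_B(x,I)$.

Add an arc from every node of $I$ to every source, and from every sink to every node of $I$. The result is the usual exchange graph, which we call $D$. For $y\in I$ and $x\notin I$ we have

$$y\to x \text{ in } D\iff x\notin sp_R(I-y),\qquad x\to y \text{ in } D\iff x\notin sp_B(I-y).\tag{1}$$

Paths and cycles are directed and repeat no node, and we identify them with their node sets when convenient. A path may have just one node, and a cycle just two.

A cycle of the BG is an *O-path*. A path of the BG that starts in $I$ or at a source, and ends in $I$ or at a sink, is

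- a *W-path* if it runs from a source to a sink;
- an *M-path* if it starts and ends in $I$;
- an *N-path* otherwise.

These four types are the *alternating paths*. They are those of [6], provided with a direction, except that we always count a single node of $I$ as an M-path.

For a set $Q$ of nodes, put $Q(I)=I\triangle Q$, and call $Q$ *usable* if $Q(I)$ is an intersection. The *gain* of $Q$, which in [6] is called the weight of the path, is

$$g(Q)=w(Q-I)-w(Q\cap I)=w(Q(I))-w(I).$$

Gains add over disjoint sets. We call $Q$ *positive* if $g(Q)>0$.

Let $v_1,\dots,v_m$ be the nodes of a path or cycle in order. If $D$ has an arc $v_i\to v_j$ with $j>i+1$, then omitting $v_{i+1},\dots,v_{j-1}$ gives a *shortcut*. On a path of the BG, $v_i$ is not a sink and $v_j$ is not a source, so this arc belongs to the BG. The shortcuts of a W-, N- or M-path are therefore exactly those of [6], and are paths of the same type.

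## 4. Usable Paths and Cycles

The following theorem is the main step. It holds for every intersection $I$.

**Theorem 2.** *Let $Q$ be a cycle of $D$, or a W-, N- or M-path. If $Q$ is not usable, then at least one of the following holds.*

*A: $Q$ has a shortcut with gain at least $g(Q)$.*

*B: $D$ has a positive cycle with fewer nodes than $Q$.*

**Proof.** Interchanging the colors reverses all arcs and swaps sources with sinks. We may therefore assume that $Q(I)$ contains a red circuit $C$. The set $X=C-I$ is a nonempty subset of $Q$.

List $Q$ in order as $v_1,\dots,v_m$, starting in $I$ if $Q$ is a cycle. Then $v_1\notin X$. Otherwise $Q$ would be a path of the BG with $v_1$ as its only source, and $v_1$ would be the only element of $C$ outside $sp_R(I)$, contrary to $(*)$.

Define the partial sums

$$h(v_i)=g(\{v_1,\dots,v_{i-1}\}).$$

Among the nodes of $X$ with the largest value of $h$, let $x$ be the first in the list, and let $y$ be its predecessor on $Q$.

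By (1), $x\notin sp_R(I-y)$. By $(*)$, $C$ has another element $x'$ outside $sp_R(I-y)$. Since $y\notin Q(I)$, we have $C\cap I\subseteq I-y$, and so $x'\in X$. By (1) again, $y\to x'$ is an arc of $D$.

If $x'$ comes after $x$, this arc gives a shortcut. The omitted nodes have total gain $h(x')-h(x)\le 0$, so A holds.

If $x'$ comes before $x$, the arc closes the part of $Q$ from $x'$ to $y$ into a cycle. This cycle omits $x$ and has gain $h(x)-h(x')>0$, so B holds. ∎

We apply this twice, first to a cycle and then to a path.

**Theorem 3.** *Let $I$ be $k$-maximal. Then $D$ has no positive cycle. Moreover, a W-, N- or M-path is usable if all its shortcuts have smaller gain.*

**Proof.** Suppose there is a positive cycle, and let $Q$ be one with fewest nodes. Either alternative of Theorem 2 would give a shorter positive cycle, so $Q$ is usable. Its nodes lie alternately inside and outside $I$. Thus $Q(I)$ is an intersection with $k$ elements that is heavier than $I$, a contradiction.

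For a path as in the statement, B is now excluded, and A is excluded by assumption. ∎

## 5. Optimal Augmentation

It remains to compare $I$ with other intersections.

**Theorem 4.** *For any intersections $I$ and $J$, the set $I\triangle J$ can be partitioned into alternating paths of the BG of $I$. In this partition, the number of W-paths minus the number of M-paths is $|J|-|I|$.*

**Proof.** Let $d_R$ and $d_B$ be the maps given by Theorem 1 in the two matroids, and take all the arcs $d_R(x)\to x$ and $x\to d_B(x)$. Each node of $I\triangle J$ is entered by at most one of them and left by at most one. They therefore divide $I\triangle J$ into paths and cycles of the BG. A node of $J-I$ that is not entered is a source, and one that is not left is a sink. Hence all the parts are alternating paths. Finally, a W-path contributes $1$ to $|J-I|-|I-J|$, an M-path contributes $-1$, and the other parts contribute $0$. ∎

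Following [6], we call a W-path together with a disjoint M-path a *cut N-path*. Every O-path, N-path or cut N-path is the node set of a cycle of $D$. Indeed, an N-path is closed by one of the added arcs. In a cut N-path, added arcs lead from the end of each piece to the start of the other. By Theorem 3, none of these is positive when $I$ is $k$-maximal.

The main theorem now follows.

**Theorem 5.** *Let $I$ be $k$-maximal. If its BG has no W-path, then no intersection has more than $k$ elements. Otherwise, let $\lambda$ be the largest gain of a W-path. Then every intersection $J$ with $|J|\ge k$ satisfies*

$$w(J)\le w(I)+(|J|-k)\lambda.\tag{2}$$

*If $P$ is any W-path of gain $\lambda$ all of whose shortcuts have smaller gain, then $P(I)$ is a $(k+1)$-maximal intersection.*

**Proof.** Let $J$ be an intersection with $|J|\ge k$. Partition $I\triangle J$ by Theorem 4, and pair each M-path with a different W-path. Exactly $|J|-k$ W-paths are left over, which proves the first assertion. All other parts are O-, N- or cut N-paths, so their gains are at most zero. The gains of all the parts add up to $w(J)-w(I)$, and (2) follows.

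By Theorem 3, $P(I)$ is an intersection. It has $k+1$ elements and weight $w(I)+\lambda$, so by (2) it is $(k+1)$-maximal. ∎

Such a $P$ exists whenever there is a W-path: among the W-paths of gain $\lambda$, take one with fewest nodes.

## 6. Concavity

Inequality (2) also shows that the successive increases in weight never grow.

**Theorem 6.** *If $I_j$ is $j$-maximal for $j=k-1,k,k+1$, then*

$$w(I_{k+1})-w(I_k)\le w(I_k)-w(I_{k-1}).$$

**Proof.** Apply Theorem 5 to $I_{k-1}$. It gives $w(I_k)=w(I_{k-1})+\lambda$ and $w(I_{k+1})\le w(I_{k-1})+2\lambda$. ∎

## 7. The Maximum Weight Algorithm

Start with $I_0=\emptyset$. Given $I_k$, stop if its BG has no W-path of nonnegative gain. Otherwise take a W-path of largest gain, and shortcut it as long as this can be done without lowering the gain. With $P$ the resulting path, put $I_{k+1}=P(I_k)$.

By Theorem 5, each $I_j$ produced is $j$-maximal. If the algorithm stops at $I_k$, then $w(I_0)\le\dots\le w(I_k)$, so no intersection with at most $k$ elements is heavier than $I_k$. By Theorem 5, no larger intersection is heavier either. Thus $I_k$ has maximum weight.

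Since there are no positive cycles, each path can be found by the Bellman–Ford method. The algorithm therefore needs only polynomially many independence tests and arithmetic operations.

The version in [8] chooses a source–sink path of $D$ with largest gain and, subject to this, fewest nodes. Theorem 5 covers this choice too. If a node other than the first were a source, the nodes before it would form a cycle of $D$, and could be dropped without lowering the gain. In the same way, only the last node can be a sink. The chosen path is therefore a W-path of gain $\lambda$, and all its shortcuts have smaller gain.

## 8. Characterizing Optimal Intersections

We end with the two criteria of [6, Theorem 15]. In the second it matters that a single node of $I$ counts as an M-path, as the example $E=I=\{e\}$ with $w(e)<0$ shows.

**Theorem 7.** *An intersection $I$ with $k$ elements is $k$-maximal if and only if its BG has no positive O-, N- or cut N-path. It has maximum weight if and only if its BG has no positive alternating path.*

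**Proof.** For any intersection $J$, Theorem 4 expresses $w(J)-w(I)$ as a sum of gains of alternating paths. If $|J|=k$, the W- and M-paths among them pair off into cut N-paths. Hence both conditions are sufficient.

The necessity of the first condition was shown in Section 5. For the second, let $I$ have maximum weight. Then $I$ is $k$-maximal, so no O-path is positive. Suppose some W-, N- or M-path is positive, and take one with fewest nodes. Its shortcuts have smaller gain, so it is usable by Theorem 3. This gives an intersection heavier than $I$, a contradiction. ∎
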